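# A Ramp-Filter Straight-Through Estimator Recovers Every Two-Linear-Layer Network with Binary Activation

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks with binary activations are trained with a straight-through estimator (STE), which substitutes a surrogate for the activation in the backward pass. Yin et al. (2019a) showed that, for a network with one filter and Gaussian data, a proper STE gives descent directions and leads to a critical point. That point may be a spurious local minimum. We ask whether the STE can be chosen so that training reaches the *global* minimum, and show that it can. Consider a bias-free two-linear-layer network with $k$ filters and Gaussian inputs of dimension $n$, and take as surrogate a band-limited ramp filter from tomography. We prove that slightly perturbed mini-batch coarse gradient descent, run on both layers from a random start, recovers all the weights of the target network with high probability. No over-parametrization is needed. The true filters may be strongly correlated or linearly dependent, and the output weights may have either sign. At inverse-polynomial separation and accuracy, the algorithm uses $n^{O(k)}$ samples and iterations. The exponent is optimal up to a constant factor among methods based on inexact gradients.

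## 1 Introduction

Quantized activations make inference cheap, but they also make the sample loss piecewise constant in the hidden weights. The standard remedy is the straight-through estimator (Hinton, 2012; Bengio et al., 2013; Hubara et al., 2016). The forward pass uses the quantized activation $\sigma$, and the backward pass differentiates a surrogate $\mu$. Following Yin et al. (2019a), we call the resulting search direction the *coarse gradient*.

The surrogate is a free choice, and Yin et al. (2019a) asked what makes a good one. Their criterion is agreement with the gradient of the population loss. In their one-filter model, the ReLU and clipped ReLU surrogates give descent methods, which therefore inherit the spurious local minima of the loss. The identity surrogate fails the criterion, and it fails exactly at those spurious minima. This suggests that a mismatch between the two passes can be useful. In this paper we construct a surrogate whose mismatch yields global convergence for any number of filters.

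### 1.1 Related Works

**Theory of STE.** After Yin et al. (2019a), Long et al. (2021) treated a classification model, and Jeong et al. (2025) gave finite-sample guarantees for one binary filter with a known second layer. Ying (2026) reduced identity-STE training with the hinge loss to a convex problem along a rank-one trajectory. Eilers et al. (2024) and Eamaz (2026) analyzed wide networks whose features stay near their initial values. None of these works recovers several unknown filters in arbitrary position.

**Learning one hidden layer.** With Gaussian inputs and exact parametrization, the squared loss has spurious local minima even for orthonormal ReLU targets (Safran & Shamir, 2018). Ge et al. (2018) designed another objective that has none, for linearly independent hidden weights. For general sums of $k$ ReLUs, moment methods run in polynomial time for constant $k$ (Chen et al., 2023), and Diakonikolas & Kane (2024) obtained $n^{O(k)}$. These methods need no separation, but they do not train the network by back-propagation. Diakonikolas et al. (2020) proved an $n^{\Omega(k)}$ lower bound for correlational queries. Our Theorem 2 adapts their construction.

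**Electrostatics.** The closest earlier work is Panigrahy et al. (2018), from which we take the idea of viewing hidden units as charges and using harmonic potentials to exclude traps. They construct a special, non-explicit *forward* activation. For randomly drawn targets, they learn one node at a time with a second-order method in $(n/\epsilon)^{O(n)}$ iterations. Their result for the sign activation is two-dimensional, and they leave the simultaneous motion of all nodes unanalyzed.

Other ingredients are classical. The band-limited ramp filter is due to Ramachandran & Lakshminarayanan (1971), and the link between Radon inversion and shallow networks underlies ridgelet analysis (Candès, 1999). Liouville's theorem is used to control Coulomb flows in gravitational allocation (Holden et al., 2018). The weight in Lemma 2 comes from axially symmetric potential theory (Weinstein, 1953).

### 1.2 Main Contributions

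We give an explicit bounded surrogate for which the expected coarse gradient of the ordinary sign network is a truncated Coulomb force. The dimension of this Coulomb law is set by the number of filters, not by the input dimension.

We then prove that *coarse gradient descent with this STE recovers every target network with at most $k$ filters, using only $k$ filters* (Theorem 1). All weights are updated simultaneously, with constant step sizes and finite batches. There are no restarts and no spectral initialization. The only condition on the target is a quantitative form of its minimality. No other surrogate or width improves the exponent by more than a constant factor (Theorem 2).

The algorithm differs from that of Yin et al. (2019a) in three ways. The filters are normalized, a very small Gaussian perturbation is added, and the surrogate enters the backward pass of both layers. Our constants are large, and we make no claim about practical performance.

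**Organization.** Section 2 describes the model and the algorithm. Section 3 states the main results and outlines the analysis. All proofs are in the appendix.

**Notations.** $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\hat w=w/\|w\|$. We write $d(w,u)=\sqrt{1-(\hat w^\top\hat u)^2}$ for the sine of the angle between $w$ and $u$. It is a metric on lines through the origin. $\Delta$ is the Laplacian, and $\omega_n$ is the volume of the unit ball in $\mathbb R^n$.

## 2 Learning Multi-Filter Two-Linear-Layer CNN with Binary Activation

The input $Z\in\mathbb R^{m\times n}$ has i.i.d. $\mathcal N(0,1)$ entries, and its rows are the patches. With $\sigma=\operatorname{sign}$ applied entrywise, the network outputs
$$y(Z)=\sum_{i=1}^k v_i^\top\sigma(Zw_i),\qquad v_i\in\mathbb R^m,\ w_i\in\mathbb R^n .$$
For $k=1$ this is the architecture of Yin et al. (2019a). For $m=1$ it is the fully connected network with $k$ hidden units.

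The label $y^*$ has conditional variance at most $1$ and conditional mean
$$\bar y(Z)=\sum_{j=1}^{k^*}(v_j^*)^\top\sigma(Zw_j^*),\qquad k^*\le k .$$
We assume that, for some $\alpha\in(0,1]$,
$$\|w_j^*\|=1,\qquad \alpha\le\|v_j^*\|\le1,\qquad d(w_j^*,w_l^*)\ge\alpha\quad(j\ne l).\tag{1}$$
Every target satisfies (1) for some $\alpha$ after parallel filters are merged, zero terms are dropped and the labels are rescaled. We also assume $n\ge2k+4$, which can always be arranged by appending independent Gaussian columns to $Z$. The excess population loss is $f=\frac12\mathbb E(y-\bar y)^2$.

### 2.1 Back-propagation and Coarse Gradient Descent

The forward pass computes the residual $y-y^*$ of the binary network. The backward pass propagates this residual through the surrogate network $\sum_i v_i^\top\mu(Z\hat w_i)$:
$$g_{v_i}=\mu(Z\hat w_i)\,(y-y^*),\qquad g_{w_i}=\frac{I-\hat w_i\hat w_i^\top}{\|w_i\|}\,Z^\top\big(\mu'(Z\hat w_i)\odot v_i\big)\,(y-y^*).\tag{2}$$
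The second expression is the usual STE for a normalized filter. The first uses a proxy for the derivative in the amplitude as well, in the spirit of the coarse derivatives used for quantizer scales by Yin et al. (2019b).

For standard Gaussians $G_1,G_2$ with correlation $\rho$, define
$$K(\rho)=\mathbb E[\mu(G_1)\sigma(G_2)],\qquad \kappa=K(1).$$

> **Algorithm 1** (coarse gradient descent with STE $\mu$).
>
> **Input:** learning rate $\eta$, noise level $\tau$, batch size $N$, horizon $T$.
>
> Set $v_i^0=0$, and draw the $w_i^0$ independently and uniformly from $\{\frac12\le\|w\|\le1\}$.
>
> **For** $t=0,\dots,2T/\eta-1$: average (2) over $N$ fresh samples to get $\bar g$, draw independent $\chi_i^t\sim\mathcal N(0,I_n)$, and for all $i$ set
> $$v_i^{t+1}=v_i^t-\kappa^{-1}\bar g_{v_i},\qquad w_i^{t+1}=w_i^t-\eta\kappa\,\bar g_{w_i}+\sqrt{2\tau\eta}\,\chi_i^t .$$

### 2.2 Preliminaries

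The expected coarse gradient depends on the surrogate only through $K$.

**Lemma 1.** *Let $\mu$ be Lipschitz, and let its odd part be smooth with bounded second derivative. Then $K$ is odd, and for $|\rho|<1$ and $G\sim\mathcal N(0,1)$,*
$$K'(\rho)=\sqrt{2/\pi}\;\mathbb E\,\mu'\big(\sqrt{1-\rho^2}\,G\big).$$
*Moreover, with $\Psi_i(w)=\sum_jv_j^*K(\hat w^\top w_j^*)-\sum_{l\ne i}v_lK(\hat w^\top\hat w_l)$,*
$$\mathbb E\,g_{v_i}=\kappa v_i-\Psi_i(w_i),\qquad \mathbb E\,g_{w_i}=-\nabla(v_i^\top\Psi_i)(w_i).$$

With several filters, descent does not imply recovery, and two of the standard surrogates can miss the target entirely.

**Proposition 1.** *Let $m=1$.*

1. *If $k=k^*=2$, $w_1^*\perp w_2^*$ and $(v_1^*,v_2^*)=(1,\frac14)$, then $w_1=w_2=w_1^*$, $v_1=v_2=\frac12$ is a local minimizer with $f=\frac1{32}$.*
2. *Let $k\ge3$ be odd, let all $v_j^*=1$, and place the $w_j^*$ at the angles $2\pi j/k$ in a plane. For the identity and ReLU surrogates, $\mathbb E\,g_{w_i}$ is everywhere the same as if all labels were zero.*

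## 3 Main Results

The **ramp STE** with bandwidth $1/\varepsilon$ is
$$\mu(x)=\frac1{(2k+1)!!}\int_0^{1/\varepsilon}\xi^{2k+1}\sin(\xi x)\,d\xi .\tag{3}$$
On its band, the Fourier transform of $\mu'$ is proportional to $|\xi|^{2k+2}$. This is the filter that inverts the Radon transform in dimension $2k+3$.

Given $\delta\in(0,1)$, put $P=\lceil C_0\,mnk/(\alpha\delta)\rceil$ and
$$T=P^{440k},\quad \tau=\frac{P^{-10}}{T},\quad r=P^{-c_1},\quad q_0=P^{-c_2},\quad \varepsilon=P^{-c_3},\quad \eta=P^{-c_4k},\quad N=P^{c_5k}.\tag{4}$$
Here $c_1,\dots,c_5,C_0$ are absolute integer constants, each sufficiently large in terms of the preceding ones. The numbers $r$ and $q_0$ occur only in the analysis.

**Theorem 1 (Global convergence).** *Run Algorithm 1 with the STE (3) and the parameters (4). For every target satisfying (1), with probability at least $1-\delta$, there are a relabeling of the final filters and signs $s_j\in\{\pm1\}$ such that*
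$$\|s_j\hat w_j-w_j^*\|\le\delta,\quad\|s_jv_j-v_j^*\|\le\delta\quad(j\le k^*),\qquad \|v_i\|\le\delta\quad(i>k^*),$$
*and $f\le\delta$. The numbers of iterations and samples are $(mnk/(\alpha\delta))^{O(k)}$.*

For the squared loss, each entry of an expected coarse gradient has the form $\mathbb E[y^*\phi(Z)]$ plus a term that does not involve the labels. This holds for every surrogate and architecture, so the following bound applies to all of them.

**Theorem 2 (Optimality of the exponent).** *Let $m=1$, let $k\ge3$ be odd, and let $\alpha=1/k$. Suppose a procedure sees the labels only through $Q$ adaptive queries $\mathbb E[y^*\phi(Z)]$ with $\mathbb E\phi^2\le1$, each answered to within $\theta\le\frac12$. Suppose that, for every target satisfying (1) and all admissible answers, it returns with probability at least $\frac12$ a predictor $y$ with $\mathbb E(y-\bar y)^2\le\frac12$. Then*
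$$(Q+1)/\theta^2\ \ge\ (n/k)^k/(2k^2).$$

**Remark 1.** The proof of Theorem 1 uses only that each $\bar g$ is within $\eta$ of its expectation. Algorithm 1 therefore also works in the model of Theorem 2, where for $n\ge k^2$ the two bounds are $n^{O(k)}$ and $n^{\Omega(k)}$. Theorem 2 does not restrict algorithms that use the samples in other ways.

**Remark 2.** The total variance injected into a filter over the whole run is $4n\tau T\le P^{-9}$. The perturbation is far too small to search the sphere.

**Remark 3.** For the activation $1_{\{x>0\}}=(1+\sigma(x))/2$, the noiseless residual is halved and shifted by a constant. The constant does not affect the expectation of (2), since $\mu$ is odd. So the weights are recovered as in Theorem 1 after doubling $\bar g$. The signs $s_j$ then shift the output by a constant, which an output bias can absorb.

The rest of this section outlines the proof of Theorem 1.

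### 3.1 The Ramp Filter as STE

Let $\nu=2k+3$. By Lemma 1 and $\mathbb E\cos(aG)=e^{-a^2/2}$,
$$K'(\rho)=c_\nu\int_0^{1/\varepsilon}\xi^{\nu-1}e^{-(1-\rho^2)\xi^2/2}\,d\xi,\qquad c_\nu^{-1}=\int_0^\infty\xi^{\nu-1}e^{-\xi^2/2}d\xi .\tag{5}$$
As $\varepsilon\to0$, $K$ tends to the odd function $K_0$ with $K_0'(\rho)=(1-\rho^2)^{-\nu/2}$. This is the Coulomb potential of two opposite charges at the poles of the sphere $\mathbb S^\nu$.

In expectation, the second-layer step sets $v_i=\Psi_i(w_i)/\kappa$, and $\kappa$ is very large. A filter far from the true filters thus has negligible output weight. A filter sitting on $w_j^*$ has $v_i\approx v_j^*$ and cancels that charge for all the others. If $S$ indexes the true filters not yet cancelled, each remaining filter moves approximately along $\nabla F_S$, where
$$U_S(w)=\sum_{j\in S}v_j^*K_0(\hat w^\top w_j^*),\qquad F_S=\tfrac12\|U_S\|^2 .$$

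Fix a $k$-dimensional subspace $V$ containing all the $w_j^*$. Let $z(w)$ be the projection of $w$ onto $V^\perp$, and set
$$q=\|z\|,\qquad h=q^{\,2k+4-n}.$$
The function $U_S$ need not be harmonic in $\mathbb R^n$, but it is harmonic with respect to the weight $h$.

**Lemma 2.** *Outside $V$,*
$$\Delta F_S=\|\nabla U_S\|^2+(n-2k-4)\frac{z^\top\nabla F_S}{q^2}.\tag{6}$$
*Consequently $\operatorname{div}(h\nabla F_S)\ge0$. In addition, $\Delta h\le0$.*

So neither the drift nor the noise can compress the measure $h\,dw$.

### 3.2 An Idealized System

Define
$$\Omega_S=\big\{w:\ \tfrac14<\|w\|<2,\ \ q(w)>q_0,\ \ d(w,w_j^*)>r\ \text{ for all }j\in S\big\}.$$
Start with $S=\{1,\dots,k^*\}$ and $X_i(0)=w_i^0$. Particle $i$ follows
$$dX_i=\nabla F_{S(t)}(X_i)\,dt+\sqrt{2\tau}\,dB_i\tag{7}$$
until the first time $\vartheta_i$ at which $X_i\notin\Omega_{S(t)}$. The $B_i$ are independent Brownian motions. Up to time $\vartheta_i$ the particle is called *free*. If $d(X_i(\vartheta_i),w_j^*)\le r$ for some $j\in S$, the particle is *captured* by $j$, and $j$ is deleted from $S$ immediately afterwards. Otherwise the particle is *lost*.

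A free particle has no influence on the others. After conditioning on the system without particle $i$, we may therefore treat $S(t)$ as a deterministic decreasing schedule. Lemmas 3 and 5 concern one particle $X$, with exit time $\vartheta$, under any such schedule.

**Lemma 3.** *Let $d\Lambda=2\omega_n^{-1}h\,1_{\{\|w\|\le2\}}\,dw$. For every $t$, the law of $X(t)$ restricted to $\{t\le\vartheta\}$ is at most $\Lambda$. Moreover, $\Lambda\{q\le s\}\le(Ps)^{k+4}$ for all $s>0$, and*
$$\mathbb E\big[q(X(t))^{-b};\,t\le\vartheta\big]\le P^{b+1}\qquad(0<b\le k+2).$$

This excludes attractors other than the true filters, but it still allows long plateaus. Plateaus are limited because a sum of $k$ ridge functions can be flat only to order $O(k)$. This is the source of the exponent in Theorem 1.

**Lemma 4.** *Let $S\ne\emptyset$. Let $\mathcal Q$ be an axis-parallel cube of side $P^{-8}$ that contains a point with $\frac14\le\|w\|\le2$ and $q\ge P^{-2}$. Then $\|\nabla F_S\|\ge\beta:=P^{-200k}$ on at least half of $\mathcal Q$.*

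**Lemma 5.** *If $S(T)\ne\emptyset$, then $\mathbb P(\vartheta>T)\le P^{-4}$.*

We must also exclude two filters ending at the same true filter, as in Proposition 1. Lemma 3 shows that such encounters are rare.

**Lemma 6.** *With probability at least $1-1/P$, the idealized system has the following properties on $[0,2T]$.*

- **(R1)** *No particle is lost, and every true filter captures exactly one particle by time $T$.*
- **(R2)** *If $t_0=0$, or if a particle other than $i$ is captured at time $t_0$, then $q(X_i(t))>P^{-8}$ for all $t\in[t_0,t_0+r^k]$ with $t\le\vartheta_i$.*
- **(R3)** *Any two free particles satisfy $d(X_i,X_l)\ge q_0/(4P)$.*

### 3.3 Back to Coarse Gradient Descent

Comparing Algorithm 1 with (7) by Gronwall's inequality would lose a factor exponential in $T$. We instead absorb the difference of the drifts into the noise by Girsanov's theorem. We then show that a captured filter falls onto its true filter within time $r^k$, acquires the correct output weight, and stays there. This keeps the drift difference small enough for the comparison to last through the whole run.

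## 4 Concluding Remarks

An STE can do more than imitate the population gradient. With the ramp filter in the backward pass, a sign network of minimal width recovers any target from a random start, although its loss can have spurious local minima. The relevant property of the surrogate is that its coarse gradient field does not compress volume away from the true filters.

We do not know whether a similar theorem holds when the second layer uses its exact gradient. Biases, non-Gaussian inputs and deeper networks also remain open.

## Appendix

Throughout, $C$ and the constants in $O(\cdot)$ are absolute and **do not depend on** $c_1,\dots,c_5,C_0$. We use freely that $\nu\le5k$ and that $P\ge C_0\max\{m,n,k^2,1/\alpha\}$.

### A. Additional Supporting Lemmas

We use the following standard results.

**(F1)** (Brudnyi & Ganzburg, 1973.) Let $\Pi$ be a polynomial of degree at most $J$, let $\mathcal Q\subset\mathbb R^n$ be a convex body, and let $E\subset\mathcal Q$ have positive measure. Then $\sup_{\mathcal Q}|\Pi|\le(4n|\mathcal Q|/|E|)^J\sup_E|\Pi|$. We also use Markov's polynomial inequality: on an interval of length $\ell$, $\sup|\Pi'|\le(2J^2/\ell)\sup|\Pi|$.

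**(F2)** (Fukushima et al., 2011, §4.4 and §6.1.) Let $\Omega$ be bounded and open, let $F$ be smooth near $\overline\Omega$, and let $W\ge0$ be bounded and measurable. Kill the diffusion with generator $L=\tau\Delta+\nabla F^\top\nabla$ at rate $W$ and on leaving $\Omega$. Its semigroup is self-adjoint in $L^2(e^{F/\tau}dw)$, with quadratic form $\int(\tau\|\nabla\phi\|^2+W\phi^2)e^{F/\tau}dw$ on $H_0^1(\Omega)$.

**(F3)** (Girsanov and Pinsker.) Let $B$ be a Brownian motion, and let $u$ be progressively measurable with $\int\|u\|^2dt\le a^2$ almost surely. Then $B+\int u\,dt$ is a Brownian motion under a measure that agrees with $\mathbb P$ at time $0$ and is within $a/2$ of $\mathbb P$ in total variation.

**Lemma 7.** *Let $s=\sqrt{1-\rho^2}$ and $x=\max\{s,\varepsilon\}$. The kernel (5) satisfies:*

1. *$|K(\rho)|\le K'(\rho)\le x^{-\nu}$ and $|K''(\rho)|\le\nu x^{-\nu-2}$.*
2. *$K'(\rho)\ge P^{-2k}x^{-\nu}$. If $x\le\frac12$, then $|K(\rho)|\ge P^{-3k}x^{2-\nu}$. In particular, $\kappa\ge P^{-3k}\varepsilon^{-2k-1}$.*
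3. *$|K-K_0|(\rho)$ and $|K'-K_0'|(\rho)$ are at most $P^k\varepsilon^{2k}s^{-\nu-2k}$.*

**Proof of Lemma 7.** Both $K'$ and $K_0'-K'$ are positive, even and increasing in $|\rho|$. Hence $|K|\le K'$ and $|K_0-K|\le K_0'-K'$.

For part 1, either extend the integrals for $K'$ and $K''$ to infinity, or drop the exponential and use $c_\nu\le1$.

For part 2, restrict (5) to $\xi\le1/x$. This gives $K'\ge c_\nu e^{-1/2}x^{-\nu}/\nu$, and $c_\nu\ge\frac12(3k)^{-k}$. Then integrate this bound over $[|\rho|-x^2,|\rho|]$, where $1-\rho'^2\le3x^2$.

For part 3, insert the factor $(\varepsilon\xi)^{2k}\ge1$ in the tail integral:
$$K_0'-K'\le\varepsilon^{2k}\,\nu(\nu+2)\cdots(\nu+2k-2)\,s^{-\nu-2k}\le(5k)^k\varepsilon^{2k}s^{-\nu-2k}.\qquad\blacksquare$$

**Lemma 8.** *Let $\mathcal Q$ be a cube of side $\ell$, and let $E\subset\mathcal Q$ have $|E|\ge|\mathcal Q|/2$. Then every $\phi\in H^1(\mathcal Q)$ satisfies*
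$$\int_{\mathcal Q}\phi^2\le2\ell^2\int_{\mathcal Q}\|\nabla\phi\|^2+4\int_E\phi^2 .$$

**Proof of Lemma 8.** Let $\bar\phi$ be the mean of $\phi$ on $\mathcal Q$. In $L^2$ norms,
$$\|\phi\|_{\mathcal Q}\le\|\phi-\bar\phi\|_{\mathcal Q}+\sqrt2\|\bar\phi\|_E\le(1+\sqrt2)\|\phi-\bar\phi\|_{\mathcal Q}+\sqrt2\|\phi\|_E .$$
Apply the Poincaré inequality $\|\phi-\bar\phi\|_{\mathcal Q}\le(\ell/\pi)\|\nabla\phi\|_{\mathcal Q}$ and square. $\blacksquare$

### B. Main Proofs

**Proof of Lemma 1.** The even part of $\mu$ contributes to neither side of the formula for $K'$, so take $\mu$ odd. Write $G_1=\rho G_2+sG$ with $s=\sqrt{1-\rho^2}$. Then
$$K'(\rho)=\mathbb E\big[\mu'(G_1)(G_2-\rho G/s)\sigma(G_2)\big].$$
Integrate by parts in $G_2$ and in $G$. The two terms containing $\mu''$ cancel, and the jump of $\sigma$ leaves $\sqrt{2/\pi}\,\mathbb E\mu'(sG)$.

The rows of $Z$ are independent and $\sigma(G)$ has mean zero. Hence, for every $w\neq0$,
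$$\mathbb E[\mu(Z\hat w)(y-y^*)]=v_iK(\hat w^\top\hat w_i)-\Psi_i(w).$$
Setting $w=w_i$ gives $\mathbb Eg_{v_i}$. Multiplying by $v_i^\top$ and differentiating in $w$ at $w_i$ gives $\mathbb Eg_{w_i}$, because $\hat w^\top\hat w_i$ is stationary there. $\blacksquare$

**Proof of Proposition 1.** 1. Write $\angle$ for the angle and put $\theta_i=\angle(w_i,w_1^*)$. Since $\mathbb E[\sigma(Zw)\sigma(Zu)]=1-\frac2\pi\angle(w,u)$,
$$2f=\tfrac1{16}+(v_1+v_2-1)^2+\tfrac4\pi\big(v_1\theta_1+v_2\theta_2-v_1v_2\angle(w_1,w_2)\big)-\tfrac12\sum_iv_i\big(1-\tfrac2\pi\angle(w_i,w_2^*)\big).$$
We have $\angle(w_1,w_2)\le\theta_1+\theta_2$ and $\angle(w_i,w_2^*)\ge\frac\pi2-\theta_i$. So for $v_1,v_2\in[0,\frac34]$,
$$2f\ge\tfrac1{16}+\tfrac4\pi\big(v_1\theta_1(\tfrac34-v_2)+v_2\theta_2(\tfrac34-v_1)\big)\ge\tfrac1{16},$$
with equality at the stated point.

2. The odd parts of both surrogates are linear, so $K$ is linear. The target then enters $\Psi_i$ only through $\sum_jw_j^*=0$. $\blacksquare$

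**Proof of Lemma 2.** Let $\phi(w)=K_0(\rho)$, where $\rho=\hat w^\top u$ and $u\in V$ is a unit vector. Since $(1-\rho^2)K_0''=\nu\rho K_0'$,
$$\Delta\phi=\frac{(1-\rho^2)K_0''-(n-1)\rho K_0'}{\|w\|^2}=-(n-2k-4)\frac{\rho K_0'}{\|w\|^2},\qquad z^\top\nabla\phi=-q^2\frac{\rho K_0'}{\|w\|^2}.$$
Thus every component of $U_S$ satisfies $\Delta\phi=(n-2k-4)z^\top\nabla\phi/q^2$, which gives (6). Because $\nabla h=-(n-2k-4)hz/q^2$, we obtain $\operatorname{div}(h\nabla F_S)=h\|\nabla U_S\|^2\ge0$.

Finally, $\Delta q^a=a(a+n-k-2)q^{a-2}$ for every $a$. Hence $\Delta h=(2k+4-n)(k+2)h/q^2\le0$. $\blacksquare$

**Proof of Lemma 3.** Consider a time interval on which $S$ is constant. Drop the index $S$, and let $R_t$ be the semigroup of (7) killed on leaving $\Omega$. The function $g=he^{-F/\tau}$ is smooth and positive near $\overline\Omega$. By Lemma 2,
$$Lg=e^{-F/\tau}\big(\tau\Delta h-\operatorname{div}(h\nabla F)\big)\le0.\tag{8}$$
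Itô's formula gives $R_tg\le g$. By (F2), for $\phi\ge0$,
$$\int_\Omega(R_t\phi)\,h=\int_\Omega\phi\,(R_tg)\,e^{F/\tau}\le\int_\Omega\phi\,h .$$
So domination by $\Lambda$ is preserved on each such interval. The domain only grows when $S$ shrinks. Domination holds at time $0$, since the initial density is at most $2/\omega_n$ and $h\ge1$ on the unit ball. This proves the claim on $\{t<\vartheta\}$. Approaching $t$ from below and using continuity of paths extends it to $\{t\le\vartheta\}$.

Polar coordinates in $V^\perp$, together with $\omega_{j-1}/\omega_j\le\sqrt j$, give
$$\Lambda\{q\le s\}\le\frac{2(n-k)\omega_{n-k}}{\omega_n}\,4^k\int_0^sq^{k+3}dq\le2n^{1+k/2}4^ks^{k+4}\le(Ps)^{k+4}.$$
Integrating this tail bound shows that the moment in question is at most $P^b\frac{k+4}{k+4-b}\le P^{b+1}$. $\blacksquare$

**Proof of Lemma 4.** Drop the index $S$, and let $c$ be the center of $\mathcal Q$. The cube lies within $\frac12P^{-7}$ of $c$. On it, $\frac15\le\|w\|\le3$ and $q\ge\frac12P^{-2}$. Suppose that $\|\nabla F\|<\beta$ on more than half of $\mathcal Q$.

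*Step 1: $U$ is then almost constant on $\mathcal Q$.* We have $|\hat c^\top w_j^*|\le1-P^{-4}/72$. On the complex ball of radius $P^{-5}$ about $c$, the function $w^\top w_j^*/\sqrt{w^\top w}$ is therefore holomorphic with modulus at most $1-P^{-5}$. So $F=\frac12U^\top U$ is holomorphic there, with $|F|\le k^2P^{5\nu}\le P^{27k}$.

Let $\Pi$ be the Taylor polynomial of $F$ at $c$ of degree $J=120k$. On the complex ball of radius $P^{-7}$ we have $|F-\Pi|\le2P^{27k-2J-2}$. By Cauchy's estimates, the derivatives $\partial_a(F-\Pi)$ and $\partial_a^2(F-\Pi)$ are at most $16P^{12-213k}\le\beta$ in modulus on $\mathcal Q$.

Thus $|\partial_a\Pi|\le2\beta$ on half of $\mathcal Q$. By (F1), on all of $\mathcal Q$,
$$|\partial_aF|\le3\beta P^J,\qquad|\partial_a^2F|\le\beta P^{J+10}.$$
Now (6) gives $\|\nabla U\|^2\le\beta P^{J+12}\le P^{-68k}$. Any two values of $U$ on $\mathcal Q$ therefore differ by at most $P^{-34k}$.

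*Step 2: this is impossible.* We can write $U(w)=\tilde U(p)$, where $p$ is the projection of $\hat w$ onto $V$ and $\tilde U(p)=\sum_{j\in S}v_j^*K_0(p^\top w_j^*)$.

Fix $j_0\in S$. For every other $j\in S$, (1) provides a unit vector $e\in V$ with $e^\top w_j^*=0$ and $e^\top w_{j_0}^*\ge\alpha$. Add one or two copies of $w_{j_0}^*$ to obtain a list $e_1,\dots,e_b$ of odd length $b\le k+1$.

Take the mixed forward difference of $\tilde U$ with increments $P^{-12}e_1,\dots,P^{-12}e_b$, based at the point $p_0$ corresponding to $c$. Each point $p$ involved lies in the open unit ball and corresponds to
$$w=\|c\|\Big(p+\sqrt{1-\|p\|^2}\;z(c)/q(c)\Big).$$
Since $\sqrt{1-\|p_0\|^2}\ge P^{-2}/6$, this $w$ is within $39bP^{-10}$ of $c$ and so lies in $\mathcal Q$. By Step 1, the difference has norm at most $2^bP^{-34k}$.

On the other hand, the difference annihilates every term with $j\ne j_0$. The power series of $K_0'$ in $\rho^2$ has all coefficients at least $1$, so $K_0^{(b)}\ge1$ on $(-1,1)$ for odd $b$. The remaining term thus has norm at least $\alpha(\alpha P^{-12})^b\ge2^bP^{-27k}$, a contradiction. $\blacksquare$

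**Proof of Lemma 5.** Let
$$A_S=\{w\in\Omega_S:\ \|\nabla F_S\|\ge\beta\ \text{ or }\ q\le P^{-2}\},$$
and let $T_A$ be the time that $X$ spends in $A_{S(t)}$ before $\min\{T,\vartheta\}$.

*Step 1: $T_A$ is usually small.* By (6), $\tau\Delta F\ge-\tau n\|\nabla F\|/q\ge-\frac14\|\nabla F\|^2-\tau^2n^2/q^2$. Therefore
$$L\log(1+F)=\frac{\|\nabla F\|^2+\tau\Delta F}{1+F}-\frac{\tau\|\nabla F\|^2}{(1+F)^2}\ge\frac{\|\nabla F\|^2}{2(1+F)}-\frac{\tau^2n^2}{q^2}.$$
On $\Omega_S$ we have $0\le\log(1+F)\le\log(1+k^2r^{-2\nu})\le P$. Apply Itô's formula on each of the at most $k$ intervals where $S$ is constant, and use Lemma 3:
$$\mathbb E\int_0^{\min\{T,\vartheta\}}\frac{\|\nabla F\|^2}{1+F}\,dt\le2kP+2\tau^2n^2TP^3\le P^2 .$$
Where $q>P^{-2}$ we have $1+F\le P^{27k}$. Lemma 3 bounds the time spent in $\{q\le P^{-2}\}$. Together these give
$$\mathbb E\,T_A\le\beta^{-2}P^{27k+2}+TP^{-k-4}\le2TP^{-5}.$$
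Hence $\mathbb P(T_A>T/16)\le32P^{-5}$.

*Step 2: a surviving particle cannot avoid $A_S$.* Extend $\phi\in H_0^1(\Omega_S)$ by zero, and tile $\mathbb R^n$ by cubes of side $P^{-8}$. If a cube misses $\Omega_S\setminus A_S$, then within that cube $\phi$ vanishes outside $A_S$. On every other cube, Lemmas 4 and 8 apply, and $h$ varies by a factor of at most $(1+2P^{-5})^n\le2$. Summing over the cubes,
$$\int\phi^2h\le4P^{-16}\int\|\nabla\phi\|^2h+8\int_{A_S}\phi^2h.\tag{9}$$

Let $\lambda=\tau P^{16}$, and let $\phi_t$ evolve under the semigroup of (F2) with $W=\lambda1_{A_S}$. Test its equation against $\phi_tg\in H_0^1(\Omega_S)$, where $g=he^{-F/\tau}$. By (8) and (9),
$$\frac12\frac d{dt}\int\phi_t^2h=-\tau\int\|\nabla\phi_t\|^2h-\lambda\int_{A_S}\phi_t^2h+\frac12\int\phi_t^2(Lg)e^{F/\tau}\le-\frac\lambda8\int\phi_t^2h .$$
So this semigroup has norm at most $e^{-\lambda t/8}$ on $L^2(\Lambda)$.

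Compose these semigroups along the schedule. The initial law is at most $\Lambda$, and $\lambda T=P^6$, so
$$\mathbb E\big[e^{-\lambda T_A};\,\vartheta>T\big]\le\Lambda(\mathbb R^n)e^{-\lambda T/8}\le(2P)^{k+4}e^{-P^6/8}.$$
Thus $\mathbb P(\vartheta>T,\ T_A\le T/16)\le(2P)^{k+4}e^{-P^6/16}\le P^{-5}$. Adding the bound of Step 1 proves the lemma. $\blacksquare$

**Proof of Lemma 6.** Fix $i$ and condition on the system run without particle $i$. That system is independent of $(X_i(0),B_i)$. Up to and including time $\vartheta_i$, its captures are exactly those of the other particles in the full system. So Lemmas 3 and 5 apply to $X=X_i$, and we may treat the other capture times as deterministic.

*The norm.* Since $w^\top\nabla F=0$, the process $\|X\|$ has drift between $0$ and $4n\tau$, and its martingale part has variance at most $4\tau T$. By Doob's inequality, it reaches $\frac14$ or $2$ with probability at most $P^{-4}$.

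*The distance to $V$.* We have $\Delta q^{-k}\le0$ because $n\ge2k+2$. Hence $Lq^{-k}\le k\|\nabla F\|q^{-k-1}$. Suppose $\|\nabla F_S\|\le H$ on $\Omega_S\cap\{q>s\}$ for all $S$. Optional stopping and Lemma 3 then give, for any interval $I$,
$$\mathbb P\big(q(X(t))\le s\text{ for some }t\in I,\ t\le\vartheta\big)\le s^k\big(P^{k+1}+kH|I|P^{k+2}\big).$$
We use this twice.

- Take $s=q_0$, $I=[0,2T]$ and $H=4k^2r^{-2\nu}$. The bound is at most $P^{-4}$, because $c_2$ is large in terms of $c_1$.
- Take $s=P^{-8}$, $I=[t_0,t_0+r^k]$ and $H=P^{Ck}$, which is valid since $d(w,w_j^*)\ge q/2$. The bound is at most $P^{-4}$, because $c_1$ is large.

Outside these events, no particle is lost and (R2) holds. A particle has $q\le2r<P^{-8}$ when it is captured, so (R2) also excludes simultaneous captures.

If some true filter has made no capture by time $T$, then some particle $i$ has $\vartheta_i>T$, since $k^*\le k$. Its schedule has $S(T)\ne\emptyset$. By Lemma 5, this has probability at most $P^{-4}$ for each $i$. This gives (R1).

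*The direction in $V^\perp$.* The projection of $\nabla F$ onto $V^\perp$ is parallel to $z$, so the drift does not change $\hat z$. The nonnegative process $Y=1-\hat z(X(t))^\top\hat z(X(0))$ therefore has drift at most $\tau n/q^2$. By optional stopping and Lemma 3,
$$\mathbb P\big(\sup Y\ge P^{-2}/32\big)\le32P^2\cdot2\tau nTP^3\le P^{-4}.$$
Otherwise $\hat z$ moves by at most $1/(4P)$.

Write $z_i=z(X_i)$. The initial directions $\hat z_i$ are independent and uniform in $V^\perp$, so $\mathbb P(d(z_i,z_l)\le1/P)\le P^{-(n-k-1)}\le P^{-4}$ at time $0$. Outside all these events, $d(z_i,z_l)\ge1/(2P)$ while both particles are free. Then
$$d(X_i,X_l)=\frac{\operatorname{dist}(X_i,\mathbb RX_l)}{\|X_i\|}\ge\frac{\operatorname{dist}(z_i,\mathbb Rz_l)}2\ge\frac{q_0}{4P},$$
which is (R3).

We have excluded $O(k^2)$ events, each of probability at most $P^{-4}$. $\blacksquare$

**Proof of Theorem 1.** Put $\gamma=\varepsilon^k$. Let each iteration last for time $\eta$, and realize the perturbations as Brownian increments. This gives continuous paths with
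$$dw_i=b_i\,dt+\sqrt{2\tau}\,dB_i,$$
where $b_i=-\kappa\bar g_{w_i}$ and $v_i$ are constant during each iteration. We include the initialization and all samples in the time-zero $\sigma$-field.

Apply the rules of Section 3.2 to the paths $w_i$. This defines $S(t)$ and the free, captured and lost filters, although all filters keep moving. If filter $i$ has been captured by $j=j(i)$, write $d_i=d(w_i,w_j^*)$. Call it *settled* from time $r^k$ after its capture onwards.

*Step 1: three good events.*

(E1) At every iteration where all $\|v_i\|\le2$ and all $\|w_i\|\ge\frac14$, each $\bar g$ is within $\eta$ of its expectation.

Since $|\mu|,|\mu'|\le\varepsilon^{-\nu}$, the second moments of (2) are then at most $P^C\varepsilon^{-2\nu}$. By Chebyshev's inequality and a union bound, (E1) fails with probability at most $1/P$ when $c_5$ is large.

(E2) On every subinterval of $[0,2T]$, of length $u$ say, the following martingales change by at most $P(\tau u)^{1/3}$:

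- the coordinates of $\sqrt{2\tau}B_i$;
- the integrals $\sqrt{2\tau}\int\hat w_i^\top dB_i$;
- the integrals $\sqrt{2\tau}\int\nabla d_i^\top dB_i$, taken over the times when $i$ is captured, $d_i>0$ and $\|w_i\|\ge\frac14$.

Each has quadratic variation rate at most $32\tau$, so it is a time change of a Brownian motion on $[0,1]$. The $\frac13$-Hölder norm of that Brownian motion has Gaussian tails. Hence (E2) fails with probability at most $1/P$.

For the third event, let $e_i=b_i-\nabla F_{S(t)}(w_i)$ while $i$ is free, and $e_i=0$ afterwards. Let $t_*$ be the first time at which $\int_0^t\sum_i\|e_i\|^2$ reaches $\tau P^{-2}$, and set
$$\tilde B_i(t)=B_i(t)+(2\tau)^{-1/2}\int_0^{\min\{t,t_*\}}e_i .$$

(E3) The idealized system started at $(w_i^0)$ and driven by $(\tilde B_i)$ satisfies (R1)–(R3).

By (F3) and Lemma 6, (E3) fails with probability at most $2/P$. Up to time $t_*$, the free filters solve (7) driven by $\tilde B$. By pathwise uniqueness, they coincide with the idealized particles and have the same captures.

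From now on assume (E1)–(E3), which together have probability at least $1-4/P\ge1-\delta$. Let $\bar t$ be the first time at which one of the following occurs, or $2T$ if none does:

- (a) $t=t_*$;
- (b) some $\|v_i\|>2$;
- (c) some $\|w_i\|\notin(\frac14,2)$;
- (d) a captured filter has $d_i\ge2r$, or a settled filter has $d_i\ge5\varepsilon\gamma$.

We show that none of (a)–(d) occurs at time $\bar t$. Call the at most $k+1$ intervals in (R2) *windows*.

*Step 2: separation.* Before $\bar t$, the following hold in the metric $d$.

- A captured filter is at distance at least $\alpha/2$ from the other true filters and from the other captured filters.
- During a window, a free filter is at distance at least $P^{-9}$ from all true and all captured filters, by (R2).
- Outside the windows, all captured filters are settled. A free filter is then at distance at least $q_0/4$ from all true and all captured filters.
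- Two free filters are at distance at least $q_0/(4P)$, by (R3).

By Lemma 7, $K$, $K'$ and $K''$ are at most $q_0^{-Ck}$ in modulus on all these pairs. On the pairs in the first two items they are at most $P^{Ck}$.

*Step 3: the second layer.* Before $\bar t$ we have $\|b_i\|\le\varepsilon^{-Ck}$. By (E2), a filter therefore moves by at most $\eta^{1/3}$ during three iterations. All kernel terms and their gradients are $\varepsilon^{-Ck}$-Lipschitz, and $\varepsilon^{-Ck}\eta^{1/3}\le\gamma^2$ when $c_4$ is large.

Let $v_l^-$ be the value of $v_l$ in the preceding iteration. By Lemma 1 and (E1), with all filters evaluated at the current time $t$,
$$\kappa v_i=\sum_jv_j^*K(\hat w_i^\top w_j^*)-\sum_{l\ne i}v_l^-K(\hat w_i^\top\hat w_l)+O(\gamma)\qquad(t\ge\eta),\tag{10}$$
$$b_i=\kappa\nabla(v_i^\top\Psi_i)(w_i)+O(\gamma).\tag{11}$$

By Lemma 7, $q_0^{-Ck}/\kappa\le\gamma/4$ when $c_3$ is large. So (10) and Step 2 place $v_i$ within $\gamma/4$ of $\kappa^{-1}\sum_jv_j^*K(\hat w_i^\top w_j^*)$. This also holds for $t<\eta$, when $v_i=0$ and all filters are free. By the bound on the motion, $v_i^-$ is within $\gamma/2$ of the same quantity. Discarding the distant true filters gives
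$$\|v_i\|\le\gamma\ \ (i\text{ free}),\qquad\big\|v_i-\kappa^{-1}v_{j(i)}^*K(\hat w_i^\top w_{j(i)}^*)\big\|\le\gamma\ \ (i\text{ captured}),\tag{12}$$
and the same bounds for $v_i^-$. They remain valid at $\bar t$, because $v_i(\bar t)$ is computed from an earlier state. Since $|K|\le\kappa$, (b) does not occur.

Suppose $d_i\le5\varepsilon\gamma$, and let $s_i$ be the sign of $\rho=\hat w_i^\top w_{j(i)}^*$. Lemma 7 gives
$$0\le1-|K(\rho)|/\kappa\le d_i^2\varepsilon^{-\nu}/\kappa\le25P^{3k}\gamma^2\le\gamma .$$
Hence a settled filter satisfies
$$\|s_i\hat w_i-w_{j(i)}^*\|\le\gamma,\qquad\|s_iv_i-v_{j(i)}^*\|\le2\gamma,\qquad\|s_iv_i^--v_{j(i)}^*\|\le2\gamma.\tag{13}$$

*Step 4: free filters.* Let $i$ be free at a time outside the windows. In (10) and in $\nabla\Psi_i(w_i)$ we make three changes, each at a cost of at most $\gamma q_0^{-Ck}$:

- cancel each settled filter against its true filter, using (13) and the oddness of $K$;
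- drop the other free filters, using (12);
- replace $K$ by $K_0$, using part 3 of Lemma 7.

The results are $U_S(w_i)$ and $\nabla U_S(w_i)$. By (11), $\|e_i\|\le\gamma q_0^{-Ck}$.

During a window, the true and captured filters contribute at most $P^{Ck}$, by Step 2. The other free filters contribute at most $\gamma q_0^{-Ck}\le1$. So $\|e_i\|\le P^{Ck}$ there. Altogether,
$$\int_0^{\bar t}\sum_i\|e_i\|^2dt\le k(k+1)r^kP^{Ck}+2kT\gamma^2q_0^{-Ck}<\tau P^{-2},$$
because $c_1$ is large and $c_3$ is large in terms of $c_2$. Thus (a) does not occur.

*Step 5: captured filters.* Let $i$ be captured by $j$, with $\varepsilon\gamma\le d_i\le2r$. Put $\rho=\hat w_i^\top w_j^*$ and $x=\max\{d_i,\varepsilon\}$. By Step 2 and (12), the terms of (10) and of $\nabla\Psi_i(w_i)$ other than that of $w_j^*$ total at most $P^{Ck}$.

Since $d_i\ge x^{k+1}$, Lemma 7 gives
$$|K(\rho)|\ge P^{-3k}x^{-2k-1},\qquad K'(\rho)\,d_i\ge P^{-2k}x^{-2k-3}d_i\ge P^{-2k}x^{-k-2}.$$
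As $x\le2r$ and $c_1$ is large, both quantities far exceed $P^{Ck}/\alpha$. So the term of $w_j^*$ dominates both factors in (11).

We have $\nabla\rho=-(d_i/\rho)\nabla d_i$ and $\frac13\le\|\nabla d_i\|\le4$. Hence
$$b_i^\top\nabla d_i\le-\frac{\alpha^2}{20}|K(\rho)|K'(\rho)\,d_i\le-P^{-8k}x^{-4k-4}d_i\le-\frac{40}{r^kd_i^2}.$$
For the last inequality, note that $x^{-4k-4}d_i^3$ equals $d_i^{-4k-1}$ if $d_i\ge\varepsilon$, and is at least $\varepsilon^{-k-1}$ otherwise. In both cases it is at least $(2r)^{-4k}$.

The Itô correction satisfies $\tau\Delta d_i\le16\tau n/d_i\le d_i^{-2}$. By (E2), the martingale part of $d_i$ changes in time $u$ by at most $\frac12u^{1/3}\le\frac12(a+u/a^2)$, for any $a>0$. So if $\varepsilon\gamma\le a\le d_i\le\min\{4a,2r\}$ throughout $[t,t+u]\subset[0,\bar t]$, then
$$d_i(t+u)-d_i(t)\le\frac a2-\frac u{r^ka^2}.$$
This has two consequences.

- For $\varepsilon\gamma\le a\le r$, the distance $d_i$ cannot climb from $a$ to $2a$.
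- For $\varepsilon\gamma\le a\le r/2$, it falls from $2a$ to $a$ within time $\frac32a^3r^k$.

At capture, $d_i=r$. Applying these facts with $a=r,r/2,r/4,\dots$ shows that $d_i$ never reaches $2r$. It also shows that $d_i$ drops below $2\varepsilon\gamma$ in less than time $r^k$ and stays below $4\varepsilon\gamma$ afterwards. Thus (d) does not occur.

*Step 6: the norms.* By (2), $b_i$ is orthogonal to $w_i$ at the start of each iteration, so $|\hat w_i^\top b_i|\le\eta^{1/3}\varepsilon^{-Ck}$. By Itô's formula and (E2), $\|w_i\|$ changes on $[0,\bar t]$ by at most
$$2T\eta^{1/3}\varepsilon^{-Ck}+8n\tau T+P(2\tau T)^{1/3}<\tfrac18 .$$
Thus (c) does not occur.

*Conclusion.* We have shown that $\bar t=2T$. By (R1), at that time each true filter has exactly one settled filter, and the remaining filters are free. The bounds on the weights follow from (12) and (13), since $2\gamma\le\delta$.

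For unit vectors with $\|w-u\|\le\gamma$,
$$\mathbb E\big(v^\top(\sigma(Zw)-\sigma(Zu))\big)^2=\tfrac4\pi\angle(w,u)\|v\|^2\le2\gamma\|v\|^2 .$$
The triangle inequality in $L^2$ now gives $\sqrt{2f}\le k(2\gamma+\sqrt{2\gamma})$, so $f\le\delta$. The total number of samples is $2NT/\eta=P^{O(k)}$. $\blacksquare$

**Proof of Theorem 2.** Let $Y$ be the noiseless target in part 2 of Proposition 1. It satisfies (1), because $\sin(\pi/k)\ge1/k$. Its values are odd integers almost everywhere, so $1\le\mathbb EY^2\le k^2$.

The function $Y$ depends only on the angle in the plane of the filters. It is odd and invariant under rotation by $2\pi/k$, so its angular frequencies are odd multiples of $k$. As a function on $\mathbb S^{n-1}$, it is therefore orthogonal to all spherical harmonics of degree less than $k$.

The space $\mathcal H_l$ of harmonics of degree $l\ge k$ has dimension at least $\binom{n+k-2}k\ge(n/k)^k$. Let $R$ be a uniformly random rotation. For $\mathbb E\phi^2\le1$, let $\phi_l$ be the degree-$l$ component of $\mathbb E[\phi\mid Z/\|Z\|]$. Schur orthogonality gives
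$$\mathbb E_R\langle\phi,Y\circ R\rangle_{L^2}^2=\sum_{l\ge k}\frac{\|\phi_l\|_{L^2}^2\|Y_l\|_{L^2}^2}{\dim\mathcal H_l}\le k^2(k/n)^k .$$

Run the procedure with every answer equal to $0$. Its $Q$ queries and its output $y$ are then independent of $R$. Except with probability $(Q+1)k^2(k/n)^k/\theta^2$, all the queries and the normalized output have correlation at most $\theta$ in absolute value with $Y\circ R$.

In that case the zero answers are admissible for the target $Y\circ R$, and
$$\mathbb E(y-Y\circ R)^2\ge\mathbb EY^2-\theta^2\ge\tfrac34,$$
so the procedure fails. The exceptional probability must therefore be at least $\frac12$, which is the stated bound. $\blacksquare$
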